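\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Privacy Limits of Minimum, Maximum and Median Queries\\ in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many databases release statistics about groups of people while withholding the individual records. A common safeguard, query-set-size control, refuses any query that involves fewer than $k$ records. Nussbaum and Segal studied it for the speeds of vehicles placed on a line, in the plane and in space. For minimum, maximum and median queries on a line, they showed that when $k\ge4$ some assignment of speeds keeps a vehicle hidden. In this paper we ask whether this remains true in the other two models. We show that it does in the plane, where any $r$ chosen vehicles can be hidden once $k\ge 36r-8$. In space it fails completely: for every $n\ge4^k$ there is a placement of $n$ vehicles on which every speed can be recovered, under every assignment of distinct speeds. No two of the three query types suffice for this attack when $k$ is large. In dimension $3\le d\le n/2$, the value of $k$ needed to hide $r$ vehicles is $\Theta(r+d\log(n/d))$. The failure also occurs for uniformly random placements in any fixed dimension $d\ge3$. There, the value of $k$ needed to hide a typical vehicle is $\Theta(\log\log\log n)$, and the value needed for the most exposed vehicle is $\Theta(\log\log n)$.
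\end{abstract}

\section{Introduction}

Traffic systems, sensor networks and mobile applications store measurements together with the locations at which they were taken. Statistics over a region are useful to many parties, while the individual measurements are often private. One of the oldest ways of publishing the former without the latter is to answer a query only if it involves at least $k$ records; see the survey of Adam and Wortmann \cite{AW}. This control is weak when the attacker has much freedom in choosing the query set. Denning et al.\ \cite{DDS} defeat it for counts and sums. DeMillo et al.\ \cite{DDL} attack queries that return one of the stored values, using the fact that two queries which overlap in one record and return the same value identify that record. Range queries leave the attacker far less freedom, since the available query sets are dictated by geometry.

Nussbaum and Segal \cite{NS} examine range queries over the speeds of vehicles in one, two and three dimensions, and give attacks on the average query in all three. They analyze minimum, maximum and median queries on the line only, and prove that for $n\ge k\ge4$ some assignment of speeds leaves one vehicle undiscoverable. The abstract of their later article \cite{NS2} reports further topologies, a probabilistic privacy measure and simulations. We ask whether such a hiding assignment exists for every placement in the plane and in space, and how large $k$ must be for it to exist. We are not aware of earlier bounds for this question.

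Let $\kappa_d(n,r)$ be the least $k$ for which any $r$ chosen vehicles, in any placement of $n$ vehicles in $\R^d$, can be protected by some assignment of speeds. We prove that, with absolute implied constants,
\[
\kappa_d(n,r)=
\begin{cases}
\Theta(r) & d=1,2,\\
\Theta\big(r+d\log(n/d)\big) & 3\le d\le n/2.
\end{cases}
\]
Our main result is that the failure in three dimensions is total. On a suitable placement of $4^k$ vehicles, every assignment reveals every speed. The same holds for almost all placements once $n$ is large in terms of $k$, and we find the order of the threshold.

Hiding a vehicle amounts to coloring the other vehicles ``slower'' and ``faster'', so the closest earlier work concerns colorings of geometric hypergraphs. Keszegh and P\'alv\"olgyi \cite{KP} show that points in $\R^3$ can be two-colored so that no octant with at least $9$ points is monochromatic. Chen et al.\ \cite{CPST} use random point sets to show that no such constant exists for rectangles in the plane, and hence none exists for orthants in $\R^4$. These results point to dimension four as the critical one for minimum and maximum queries. The median also forbids \emph{balanced} octants, which links the problem to shallow hitting sets, that is, sets meeting every range of a given size at least once but only boundedly often. Chekan and Ueckerdt \cite{CU} construct such sets for quadrants, and our planar bound is an application of their lemma. Cardinal et al.\ \cite{CKMPUV} show, by way of bottomless rectangles, that they need not exist for octants (see also Planken and Ueckerdt \cite{PU}). This is the nearest precursor of our attack on a single vehicle. The binary tree walk in that attack is a form of a recursion of P\'alv\"olgyi \cite{P}. What we add is an obstruction in $\R^3$ whose size $2^{O(k)}$ is optimal up to the constant in the exponent, an arrangement in which all vehicles are attacked at once, and matching bounds for random placements.

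In Section~\ref{sec:worst} we define the model and analyze arbitrary placements. In Section~\ref{sec:random} we analyze random placements. Section~\ref{sec:conc} gives conclusions and open questions.

\section{Combining $k$-Limited Queries in Higher Dimensions}\label{sec:worst}

\subsection{Dataset and Query Models}

\subsubsection{Dataset Model}

A \emph{placement} is a set $V$ of $n$ points in $\R^d$, called vehicles. An \emph{assignment} is a map $s:V\to\R$ giving the vehicles distinct speeds, as in \cite{NS}. Only the order of the vehicles along each axis matters, so every placement can be moved to the integer grid used there.

A set is in \emph{general position} if no two of its points agree in any coordinate. Inequalities between points are read coordinatewise. A \emph{corner set} of a finite set $X\subset\R^d$ is a set $\{p\in X:p\le z\}$, possibly empty, and $z$ is its \emph{apex}.

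\subsubsection{Query Model}

A \emph{range} is the set of vehicles in a closed axis-parallel box. It is \emph{admissible} if it has at least $k$ vehicles. On an admissible range, the queries $F_{min}$, $F_{max}$ and $F_{med}$ return the minimum, maximum and lower median of the speeds. Queries on other ranges are refused. The attacker may make any number of queries and knows the placement. (We note in Section~\ref{sec:3d} that for our main attacks the position of the target is enough.)

A sufficiently small perturbation of the points keeps every range a range and every corner set a corner set. To see this, fix one box or apex for each of these finitely many sets and enlarge it slightly. When hiding vehicles we may therefore assume general position.

\subsubsection{Privacy Model}

A vehicle $v$ is \emph{determined} under $s$ if every assignment that gives the same answers as $s$ gives $v$ the speed $s(v)$. It is \emph{hidden} if no query returns $s(v)$. A hidden vehicle is not determined, since a small change of its speed changes no answer.

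For $S\subseteq V$, let $\kappa(V,S)$ be the least $k\ge1$ for which some assignment leaves no vehicle of $S$ determined. Raising $k$ only removes queries, so the same assignment works for all larger $k$. Let $\kappa_d(n,r)$ be the maximum of $\kappa(V,S)$ over $|V|=n$ and $|S|=r$, where $1\le r\le n$. All our upper bounds produce hidden vehicles and all our lower bounds produce determined ones, so the results hold under either notion of privacy. The upper bounds use the following condition.

\begin{lemma}\label{lem:hide}
Let $S,H\subseteq V$ be disjoint. Suppose that every admissible range $R$ meeting $S$ satisfies
\[
R\cap H\ne\emptyset\qquad\text{and}\qquad |R\cap(H\cup S)|<|R|/2 .
\]
Then some assignment hides all vehicles of $S$.
\end{lemma}
\begin{proof}
Give the highest speeds to $H$, the next highest to $S$, and the lowest to the remaining vehicles. In an admissible range meeting $S$, the maximum belongs to $H$. More than half of the range lies outside $H\cup S$, so the minimum and the median do too.
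\end{proof}

\subsection{Analysis of $F_{min}$, $F_{max}$ and $F_{med}$}

\subsubsection{Linear and 2D vehicular placement}

Model: Any placement on the line or in the plane.\\
Queries: $F_{min}$, $F_{max}$, $F_{med}$.\\
Goal: Hide a given set $S$ of $r$ vehicles.

\medskip
The next lemma is essentially Lemma~15 of Chekan and Ueckerdt \cite{CU}. We prove the form we need.

\begin{lemma}\label{lem:quad}
Let $X\subset\R^2$ be finite and in general position, and let $t\ge1$ be an integer. There is a set $H\subseteq X$ that meets every corner set of at least $t$ points and satisfies, for every axis-parallel rectangle $B$,
\[
|B\cap H|\le 2+\frac{2(|B\cap X|-2)}{t+1}.
\]
\end{lemma}
\begin{proof}
Every nonempty corner set contains a point that is minimal in $X$ under $\le$. Among the sets of minimal points that meet all corner sets of size at least $t$, let $H$ be minimal under inclusion. List it as $u_1,\dots,u_m$ by increasing $x$, and hence decreasing $y$. For each $i$ there is a corner set $Q_i$ with $|Q_i|\ge t$ and $Q_i\cap H=\{u_i\}$.

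Let $1<i<m$ and $p\in Q_i$. Since $Q_i$ contains $u_i$ but neither $u_{i+1}$ nor $u_{i-1}$, we have $x(p)<x(u_{i+1})$ and $y(p)<y(u_{i-1})$. Since $u_{i+1}$ and $u_{i-1}$ are minimal points, it follows that $y(p)>y(u_{i+1})$ and $x(p)>x(u_{i-1})$. Thus $Q_i$ lies in the open rectangle spanned by $u_{i-1}$ and $u_{i+1}$.

The points of $B\cap H$ are consecutive, say $u_{a+1},\dots,u_{a+j}$. The sets $Q_{a+2},Q_{a+4},\dots$ with index less than $a+j$ are disjoint and lie in $B$. There are at least $(j-2)/2$ of them, and each has at least $t-1$ points outside $H$. Hence $|B\cap X|\ge j+(t-1)(j-2)/2$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:plane}
For $d\le2$ we have $r/2<\kappa_d(n,r)\le36r-8$. In particular, when $k\ge28$, any given vehicle of any planar placement can be hidden.
\end{theorem}
\begin{proof}
We treat the two bounds separately.

\paragraph{Upper bound}
It suffices to consider $d=2$. Let $k\ge36r-8$ and $t=8r-1$. For each $w\in S$, the quadrants at $w$ split $V\setminus S$ into four parts. Apply Lemma~\ref{lem:quad} to each part, with the axes reflected so that the part lies above and to the right of $w$. Let $H$ be the union of the $4r$ resulting sets.

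Let $R$ be an admissible range containing some $v\in S$. Then $R\setminus S$ is the union of four corner sets, one in each part at $v$. Since $|R\setminus S|\ge35r-8>4(t-1)$, one of them has at least $t$ points, so $R$ meets $H$. For each $w\in S$, the four sets chosen for $w$ have together at most $8+(|R\setminus S|-8)/(4r)$ points in $R$. Therefore
\[
|R\cap(H\cup S)|\le 9r+\frac{|R|-9}{4}<\frac{|R|}{2},
\]
because $|R|>36r-9$. Lemma~\ref{lem:hide} applies.

\paragraph{Lower bound}
This is the local maximum attack of \cite{NS}, and it works in every dimension. The case $r=1$ is trivial. Otherwise let $k=\lfloor r/2\rfloor$, and place the vehicles on a line with $S$ consecutive. The fastest vehicle $v$ of $S$ has at least $k$ vehicles of $S$ on one side. They form an admissible range, and adding $v$ to this range raises its maximum. This determines $s(v)$.
\end{proof}

\subsubsection{3D vehicular placement}\label{sec:3d}

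Model: A placement in $\R^3$, fixed before the speeds are assigned.\\
Queries: $F_{min}$, $F_{max}$, $F_{med}$.\\
Attack: Find the speed of every vehicle.

\medskip
A finite set $T\subset\R^d$ in general position is a \emph{trap of depth $h$} if for every $L\subseteq T$ there is a corner set $A$ of $T$ such that $|A|=h$ and $A\cap L$ is also a corner set. This property depends only on the order of the points along the axes, and is unchanged when the axes are permuted.

A vehicle $v$ \emph{sees a trap} $T\subseteq V\setminus\{v\}$ of depth $h$ if, after some of the axes are reflected:
\begin{itemize}
\item $T$ is a trap of depth $h$;
\item $v<p$ for all $p\in T$;
\item the smallest box containing $T\cup\{v\}$ contains no other vehicle.
\end{itemize}
In this case $Q\cup\{v\}$ is a range for every corner set $Q$ of $T$.

\begin{lemma}\label{lem:attack}
Let $k\ge2$. A vehicle that sees two disjoint traps of depth $h\ge2k-3$ is determined under every assignment.
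\end{lemma}
\begin{proof}
Let $v$ be the vehicle, $s$ an assignment and $T$ one of the traps. Call $p\in T$ \emph{slow} if $s(p)<s(v)$, and \emph{fast} otherwise. We first show that $s(v)$ is returned on an admissible range contained in $T\cup\{v\}$.

\paragraph{Case 1}
Some corner set $Q$ with $|Q|\ge k-1$ is all slow or all fast. Then $F_{max}$ or $F_{min}$ returns $s(v)$ on $Q\cup\{v\}$.

\paragraph{Case 2}
There is no such corner set. Apply the definition of a trap with $L$ the set of slow points. The resulting corner set $A$ has at most $k-2$ slow points, and so at least $k-1$ fast points. Thus it has a strict majority of fast points. Taking $L$ to be the set of fast points gives, in the same way, a corner set $A'$ of size $h$ with a strict majority of slow points.

Raise the coordinates of the apex of $A$ one after another. By general position, this enlarges $A$ to $T$ one point at a time. The same holds for $A'$. So there is a sequence of corner sets leading from $A$ through $T$ to $A'$, each of size at least $h\ge k-1$, in which consecutive sets differ by one point. Some set $Q$ in this sequence has equally many slow and fast points. Then $F_{med}$ returns $s(v)$ on $Q\cup\{v\}$.

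\paragraph{Identifying the vehicle}
Using both traps, we get two admissible ranges that intersect only in $v$ and both return $s(v)$. Under any assignment with the same answers, each of these ranges contains a vehicle with this speed. Speeds are distinct, so that vehicle is $v$.
\end{proof}

We now construct traps. An \emph{interval tree of depth $h$} is a family of $2^h-1$ closed intervals of positive length, arranged as a complete binary tree. Each left child lies in the open left half of its parent, and each right child in the open right half. To an interval $I=[a,b]$ we associate the point
\[
p(I)=(a,\,-b,\,-a-b).
\]

\begin{lemma}\label{lem:trap}
The points $p(I)$ of an interval tree of depth $h$ form a trap of depth $h$ in $\R^3$. If $a+b$ is appended as a fourth coordinate, then $A$ can be chosen so that both $A\cap L$ and $A\setminus L$ are corner sets.
\end{lemma}
\begin{proof}
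Two intervals of the tree are either disjoint, or one lies in an open half of the other. So they have different left endpoints, right endpoints and midpoints, and the points are in general position. We identify each interval with its point.

Given $L$, walk down from the root, moving to the left child at an interval in $L$ and to the right child otherwise. At the leaf, choose a number $x$ in its open left half if the leaf is in $L$, and in its open right half otherwise. Let $A$ be the set of the $h$ visited intervals. These are exactly the intervals with $a\le x\le b$, so $A$ is the corner set with apex $(x,-x,\infty)$, where $\infty$ stands for a large number.

A visited interval has $a+b>2x$ if it is in $L$, and $a+b<2x$ otherwise. So $A\cap L$ is the corner set with apex $(x,-x,-2x)$. In four dimensions, $A\cap L$ and $A\setminus L$ have the apexes $(x,-x,-2x,\infty)$ and $(x,-x,\infty,2x)$.
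\end{proof}

Lemmas~\ref{lem:attack} and~\ref{lem:trap} give an attack on one vehicle. To attack all vehicles, the members of each trap must themselves see traps, without standing in one another's way. This is possible because the points $p(I)$ lie on the plane $x-y+z=0$. Each of them therefore has an unobstructed view into the octants $(+,-,+)$ and $(-,+,-)$. We arrange three flat groups of vehicles so that each looks at the next.

\begin{theorem}\label{thm:space}
For every $k\ge2$ and $n\ge4^k$ there is a placement of $n$ vehicles in $\R^3$ such that, under every assignment, every vehicle is determined.
\end{theorem}
\begin{proof}
Let $h=2k-3$, so that $6(2^h-1)<4^k\le n$.

\paragraph{The placement}
Choose three families $\mathcal F_0,\mathcal F_1,\mathcal F_2$ of intervals in $(0,1/4)$, with $n$ intervals in total. Each family consists of two interval trees of depth $h$ and any number of extra intervals. Within a family, the two roots and the extra intervals are pairwise disjoint. Let $V=V_0\cup V_1\cup V_2$, where
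\begin{align*}
V_0&=\{(-a,\ 1-b,\ 2-a-b):[a,b]\in\mathcal F_0\},\\
V_1&=\{(1-b,\ 2-a-b,\ -a):[a,b]\in\mathcal F_1\},\\
V_2&=\{(2-a-b,\ -a,\ 1-b):[a,b]\in\mathcal F_2\}.
\end{align*}

\paragraph{Every vehicle of $V_2$ sees both trees of $V_0$}
Let $v\in V_2$, and let $T\subseteq V_0$ be the image of one of the trees. Reflect the first axis. The points of $V_0$ become $(0,1,2)+p(I)$, so $T$ is a trap of depth $h$. The points of $V_2$ become $(a+b-2,\,-a,\,1-b)$. Hence
\[
v<(0,0,1)<u\qquad\text{for all }u\in T.
\]
Let $B$ be the smallest box containing $T\cup\{v\}$. Its lower corner is $v$. We check that it contains no other vehicle.
\begin{itemize}
\item All points of $V_2$ now have coordinate sum $-1$, so none except $v$ is $\ge v$.
\item The second coordinate exceeds $3/2$ on $V_1$ and is less than $1$ on $B$.
\item Suppose the point of $V_0$ given by $[a,b]$ lies in $B$. Then $a$ is at most the largest left endpoint in the tree, and $b$ is at least the smallest right endpoint. So $[a,b]$ meets the root interval of the tree, and therefore belongs to the tree.
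\end{itemize}

\paragraph{The remaining vehicles}
The map $(x,y,z)\mapsto(y,z,x)$ carries the formula for $V_i$ to the formula for $V_{i+1}$, with indices modulo $3$. So the same argument shows that every vehicle of $V_0$ sees both trees of $V_1$, and every vehicle of $V_1$ sees both trees of $V_2$. Lemma~\ref{lem:attack} completes the proof.
\end{proof}

The attack on a vehicle $v$ is non-adaptive and uses $2^{O(k)}$ queries. For each of the two traps, list the answers on the ranges $Q\cup\{v\}$. The only value in both lists is $s(v)$.

An attacker who knows only the position of $v$ can instead query all boxes of the grid. When every vehicle sees two disjoint traps of depth at least $2k-3$, the speed $s(v)$ is the only value that is returned on some box but on no box avoiding $v$. Indeed, the speed of any $w\ne v$ is returned on two ranges that intersect only in $w$, and one of them avoids $v$.

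\subsubsection{The General Case: $d\ge3$}

We now find the order of $\kappa_d(n,r)$ in all three parameters. The upper bound also shows that the number of vehicles in Theorem~\ref{thm:space} must be exponential in $k$.

\begin{theorem}\label{thm:general}
For $3\le d\le n/2$,
\[
\max\Big\{\frac r2,\ \frac d{20}\log_2\frac nd\Big\}<\kappa_d(n,r)\le
\max\Big\{7r,\ \Big\lceil144\,d\ln\frac{en}{2d}\Big\rceil+50\Big\}.
\]
Hence $\kappa_d(n,r)=\Theta(r+d\log(n/d))$.
\end{theorem}
\begin{proof}
The bound $r/2$ was shown in the proof of Theorem~\ref{thm:plane}.

\paragraph{Lower bound}
Let $g=\lfloor d/3\rfloor\ge d/5$ and $h=\lfloor\log_2(n/(2g))\rfloor$. Then $h\ge1$ and $h\ge\frac12\log_2(n/d)$. Translate the three-dimensional trap of depth $h$ from Lemma~\ref{lem:trap} so that its coordinates are positive. For $i=1,\dots,g$, put a copy of it in coordinates $3i-2,3i-1,3i$ of $\R^d$, with zeros elsewhere.

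A union of corner sets, one from each copy, is a corner set of the union of the copies: concatenate nonnegative apexes and pad with zeros. Applying the trap property in each copy, and perturbing into general position, we obtain a trap $T$ of depth $gh$ with $|T|=g(2^h-1)<n/2$.

Translate $T$ into the open positive orthant. Place vehicles at $T$, at $-T$ and at the origin, and place the remaining vehicles far away. By Lemma~\ref{lem:attack}, the vehicle at the origin is always determined when $k=\lceil gh/2\rceil+1$. Any set $S$ containing it has $\kappa(V,S)>gh/2\ge\frac d{20}\log_2(n/d)$.

\paragraph{Upper bound}
A nonempty range is specified by at most $2d$ vehicles that attain its extreme coordinates. So there are at most $\sum_{i\le2d}\binom ni\le(en/(2d))^{2d}$ such ranges. Let $k$ be the stated upper bound, and put each vehicle of $V\setminus S$ in $H$ independently with probability $1/4$.

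A range of size $m\ge k\ge7r$ misses $H$ with probability at most $(3/4)^{6m/7}\le e^{-m/72}$. By Hoeffding's inequality, it has more than $m/3$ points in $H$ with probability at most $e^{-m/72}$. Since $2(en/(2d))^{2d}e^{-k/72}<1$, some choice of $H$ avoids both events for all admissible ranges. As $m/3+m/7<m/2$, Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{Analysis of Two Query Types}

The attack in three dimensions depends on combining all three query types. We use the theorem of Keszegh and P\'alv\"olgyi \cite{KP}: every finite set in $\R^3$ has a two-coloring in which each corner set of at least $9$ points contains both colors. In the next statement, ``hidden'' and ``determined'' refer to the allowed queries only.

\begin{theorem}\label{thm:two}
Suppose that only two of the three query types are allowed.
\begin{enumerate}
\item If one of them is $F_{med}$ and $k\ge3$, then any given vehicle can be hidden, in every dimension.
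\item If they are $F_{min}$ and $F_{max}$ and $k\ge66$, then any given vehicle in $\R^3$ can be hidden.
\item If they are $F_{min}$ and $F_{max}$, then for $k\ge2$ and $n\ge4^k$ there is a placement of $n$ vehicles in $\R^4$ on which every vehicle is determined under every assignment.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Make the vehicle the slowest if $F_{min}$ is missing, and the fastest if $F_{max}$ is missing.

(2) The octants at $v$ split the other vehicles into eight parts. Two-color each part by the theorem above, with the axes reflected so that the part lies above $v$. Make one color slower than $v$ and the other faster. An admissible range containing $v$ has at least $65$ other vehicles. So it meets some part in a corner set of at least $9$ points, and contains both colors.

(3) In the placement of Theorem~\ref{thm:space}, give $V_0$, $V_1$ and $V_2$ the fourth coordinates $-(a+b)$, $1+a+b$ and $2+a+b$ respectively. When viewing $V_0$ from $V_2$, reflect the fourth axis. In each of the three cases, the fourth coordinate of the viewed trees is then $a+b$ plus a constant, and exceeds that of the viewer $v$. So $v$ sees two disjoint copies of the four-dimensional trap of Lemma~\ref{lem:trap}. In each copy let $L$ be the set of points slower than $v$. Since $|A|=2k-3$, one of the corner sets $A\cap L$ and $A\setminus L$ has at least $k-1$ points. Thus Case~1 of Lemma~\ref{lem:attack} always occurs, and the median is not used.
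\end{proof}

\section{Random Placements}\label{sec:random}

The placement of Theorem~\ref{thm:space} is carefully designed, and one might hope that ordinary placements are safe. In this section we show that for fixed $k$ and large $n$ almost all placements behave in the same way, and we find how fast $k$ must grow to prevent this.

\begin{theorem}\label{thm:random}
Fix $d\ge3$, and let $V$ consist of $n$ independent uniform points in $[0,1]^d$. There is a constant $C=C(d)$ such that the following hold with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item If $5^k\le\ln\ln n$, then every vehicle is determined under every assignment.
\item If $5^k\le\ln n$, then some vehicle is determined under every assignment.
\item If $k\ge C\ln\ln\ln n$, then for all but $o(n)$ vehicles $v$ there is an assignment hiding $v$.
\item If $k\ge C\ln\ln n$, then for every vehicle $v$ there is an assignment hiding $v$.
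\end{enumerate}
Thus $\kappa(V,\{v\})=\Theta(\log\log\log n)$ for all but $o(n)$ vehicles, and $\max_v\kappa(V,\{v\})=\Theta(\log\log n)$.
\end{theorem}

Throughout this section $n$ is large, implied constants may depend on $d$, and $|\beta|$ denotes the sum of the entries of an integer vector $\beta$. The placement is almost surely in general position.

\subsection{Privacy Attack on a Random Placement}

For parts 1 and 2 we may assume $d=3$, since the attacker can leave the other coordinates unrestricted. We may also take $k$ to be the largest integer allowed. Let $T$ be the trap of depth $2k-3$ from Lemma~\ref{lem:trap}, so that $2|T|+1\le4^k$. We say that a box \emph{holds a copy} of a finite set $P$ if there is a bijection from the vehicles in the box to $P$ that preserves the order along each axis.

\begin{lemma}\label{lem:copy}
Let $P\subset\R^3$ be a set of $N\ge1$ points in general position. Let $m$ vehicles be independent and uniform in a region that contains $J$ disjoint boxes, each with expected number of vehicles between $1/9$ and $1$. The probability that none of the boxes holds a copy of $P$ is at most
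\[
e\sqrt m\,\exp\big(-J(3N)^{-3N}\big).
\]
\end{lemma}
\begin{proof}
First let the number of vehicles be Poisson with mean $m$, which makes the boxes independent. A box has exactly $N$ vehicles with probability at least $e^{-1}9^{-N}/N!$. Given this, it holds a copy of $P$ with probability $(N!)^{-2}$. The product is at least $(3N)^{-3N}$. Now condition on the total being $m$, an event of probability at least $1/(e\sqrt m)$.
\end{proof}

\subsubsection{The Case of a Single Vehicle}

\begin{proof}[Proof of Theorem~\ref{thm:random}, part 2]
Translate $T$ into the open positive octant and let $P=T\cup\{0\}\cup(-T)$. Then $N=|P|\le4^k\le(\ln n)^{0.87}$, so $(3N)^{3N}=n^{o(1)}$. Cut the cube into $n$ parallel slabs of equal volume. By Lemma~\ref{lem:copy}, with probability tending to $1$ some slab holds a copy of $P$. The vehicle corresponding to $0$ sees two disjoint traps, and Lemma~\ref{lem:attack} applies.
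\end{proof}

\subsubsection{The General Case of All Vehicles}

Here we look for traps in many boxes that have a corner at the target, all of the same volume but of different shapes. One vehicle very close to the target can obstruct many of these boxes, and the main task is to show that enough of them remain.

\begin{proof}[Proof of Theorem~\ref{thm:random}, part 1]
By Lemma~\ref{lem:attack} and the union bound, it suffices to show that a fixed vehicle $v$ sees two disjoint traps of depth $2k-3$ with probability $1-o(1/n)$. Condition on the position of $v$. After reflections and a translation, $v$ is the origin and the cube contains $[0,1/2]^3$.

Let $M=\lfloor(\ln n)^{3/4}\rfloor$ and $q=n^{1/M}\ge\exp((\ln n)^{1/4})$. Partition $(0,1/2]^3$ into the cells
\[
Z_\beta=\prod_{i=1}^3\Big(\tfrac12q^{-\beta_i-1},\ \tfrac12q^{-\beta_i}\Big],\qquad\beta\in\Z_{\ge0}^3 .
\]
The volume of $Z_\beta$ is $\frac18(1-1/q)^3q^{-|\beta|}$. Call $\alpha\in\Z_{\ge0}^3$ a \emph{shape} if $|\alpha|=M$. There are at least $M^2/2$ shapes. A vehicle in a cell $Z_\beta$ with $|\beta|=M+w$ and $w\ge1$ is a \emph{blocker} of \emph{weight} $w$. It \emph{blocks} the shapes $\alpha\le\beta$.

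If a shape $\alpha$ is not blocked, then every vehicle other than $v$ in $\prod_i[0,\frac12q^{-\alpha_i}]$ lies in $Z_\alpha$. If in addition $Z_\alpha$ holds a copy of $T$, then $v$ sees this copy.

\paragraph{The total weight is small}
Let $W$ be the total weight of the blockers. A given vehicle is a blocker of weight $w$ with probability at most $(M+w+1)^2q^{-w}/n$. Since $q$ grows faster than any power of $M$,
\[
\mathbb E\,q^{0.95W}\le\Big(1+\frac1n\sum_{w\ge1}(M+w+1)^2q^{-0.05w}\Big)^n=1+o(1).
\]
By Markov's inequality, $\Pr[W\ge1.1M]\le2q^{-1.045M}=2n^{-1.045}$. From now on assume $W<1.1M$.

\paragraph{Many shapes are unblocked}
A blocker of weight $w$ blocks at most $\binom{w+2}2\le w^2/2+3w$ shapes, because $\beta-\alpha$ is a nonnegative integer vector with sum $w$. If all weights are at most $0.9M$, then at most $0.99M^2/2+O(M)$ shapes are blocked.

Otherwise some blocker has weight above $0.9M$. Its cell $Z_\beta$ has $|\beta|<2.1M$, so $\beta_i<0.7M$ for some $i$. It blocks none of the shapes with $\alpha_i\ge0.7M$, and there are at least $0.09M^2/2$ of these. The other blockers have total weight below $0.2M$, so they block at most $0.04M^2/2+O(M)$ shapes. In both cases at least $M^2/300$ shapes are unblocked.

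\paragraph{Two unblocked cells hold traps}
Condition on which vehicles are blockers and on their positions. The remaining $(1-o(1))n$ vehicles are independent and uniform in the cube with the cells $Z_\beta$, $|\beta|>M$, removed. These cells have total volume $o(1)$. So the expected number of vehicles in the cell of each shape is $1/8+o(1)$.

Split the unblocked shapes into two groups of at least $M^2/601$ shapes each. Here $N=|T|\le4^k\le(\ln\ln n)^{0.87}$, so $(3N)^{3N}=(\ln n)^{o(1)}$. By Lemma~\ref{lem:copy}, the probability that one of the groups has no cell holding a copy of $T$ is at most
\[
2e\sqrt n\,\exp\big(-(\ln n)^{3/2-o(1)}\big)=o(1/n).
\]
Copies in different cells are disjoint, which completes the proof.
\end{proof}

\subsection{Hiding a Vehicle in a Random Placement}

We first show that each point of a random set lies in few small corner sets.

\begin{lemma}\label{lem:degree}
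Let $\ln\ln n\le\Lambda\le2\ln n$, and let $X$ consist of $n_0$ independent uniform points in $[0,1]^d$, where $1\le n_0\le n$. With probability $1-O(e^{-\Lambda})$, for every $m$, each point of $X$ lies in $O((m+\Lambda)^{2d})$ corner sets of size $m$.
\end{lemma}
\begin{proof}
For $j\in\Z_{\ge0}^d$ let $D_j=\prod_i[0,2^{-j_i}]$, let $Y_j=|X\cap D_j|$, and let $\mu_j=n_02^{-|j|}$ be the mean of $Y_j$. Put $\tau=(d+1)\Lambda$ and $\ell=\lceil\log_2n_0+2\tau\rceil$. Since $\ell=O(\ln n)=O(e^\Lambda)$, there are $O(e^{d\Lambda})$ indices with $|j|\le\ell+d$.

If $|j|=\ell$, then $\Pr[Y_j>0]\le2^{-2\tau}\le e^{-\tau}$. For any $j$ we have $\mathbb E\,e^{Y_j}\le e^{(e-1)\mu_j}$ and $\mathbb E\,e^{-Y_j}\le e^{-(1-1/e)\mu_j}$. By Markov's inequality, each side of
\begin{equation}\label{eq:count}
\mu_j/2-\tau\le Y_j\le2\mu_j+\tau
\end{equation}
fails with probability at most $e^{-\tau}$. So with probability $1-O(e^{-\Lambda})$, all boxes $D_j$ with $|j|\ge\ell$ are empty and \eqref{eq:count} holds whenever $|j|\le\ell+d$. Assume this.

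Fix $p\in X$, and let $\beta$ be the coordinatewise largest index with $p\in D_\beta$. Then $|\beta|<\ell$. Let $Q\ni p$ be a corner set of size $m$ with apex $z\in(0,1]^d$, and define $j$ by $2^{-j_i-1}<z_i\le2^{-j_i}$. Then $j\le\beta$ and
\[
X\cap D_{j+(1,\dots,1)}\subseteq Q\subseteq D_j .
\]
By \eqref{eq:count}, $\mu_j\le2^{d+1}(m+\tau)$, and hence $Y_j=O(m+\Lambda)$. Moreover,
\[
|\beta|-|j|<\ell-|j|\le\log_2\mu_j+2\tau+1=O(m+\Lambda).
\]
So there are $O((m+\Lambda)^d)$ possible indices $j$. For each of them, at most $Y_j^d=O((m+\Lambda)^d)$ nonempty corner sets lie in $D_j$.
\end{proof}

We use the Lov\'asz Local Lemma in its general form \cite[Lemma 5.1.1]{AS}. Let finitely many events $E_i$ be given, each mutually independent of all other events outside a set $\Gamma(i)$. If there are numbers $x_i\in[0,1)$ with $\Pr[E_i]\le x_i\prod_{j\in\Gamma(i)}(1-x_j)$ for all $i$, then with positive probability none of the events occurs.

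\begin{proof}[Proof of Theorem~\ref{thm:random}, parts 3 and 4]
Let $\ln\ln n\le\Lambda\le2\ln n$. We show that, with probability $1-O(e^{-\Lambda})$, a fixed vehicle $v$ can be hidden for all $k\ge C\ln\Lambda$. Part 3 then follows from Markov's inequality with $\Lambda=\ln\ln n$. Part 4 follows from the union bound with $\Lambda=2\ln n$.

Condition on the position of $v$ and on the orthant at $v$ in which each other vehicle lies. After reflection and rescaling, the set $X$ of vehicles in one orthant is independent and uniform in $[0,1]^d$, with $v$ at the origin. With probability $1-O(e^{-\Lambda})$, the conclusion of Lemma~\ref{lem:degree} holds in every nonempty orthant. Fix such a placement.

\paragraph{One orthant}
Put each point of $X$ in $H$ independently with probability $1/4$. Let $t=\lceil C_1\ln\Lambda\rceil\ge400$, where $C_1=C_1(d)$ is large. For a corner set $Q$ with $|Q|\ge t$, let $E_Q$ be the event that $Q\cap H$ is empty or has more than $|Q|/3$ points. As in the proof of Theorem~\ref{thm:general}, $\Pr[E_Q]\le2e^{-|Q|/72}$. Put $x_Q=e^{-|Q|/100}$. For every $p\in X$,
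\[
\sum_{Q\ni p,\ |Q|\ge t}x_Q\le\sum_{m\ge t}O\big((m+\Lambda)^{2d}\big)e^{-m/100}=O\big(\Lambda^{2d}e^{-t/200}\big)\le\frac1{1000}.
\]
The event $E_Q$ is mutually independent of the events for corner sets disjoint from $Q$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, and $|Q|\ge400$, we get
\[
x_Q\prod_{Q'\cap Q\ne\emptyset,\ |Q'|\ge t}(1-x_{Q'})\ge e^{-0.012|Q|}\ge2e^{-|Q|/72}.
\]
By the Local Lemma, some choice of $H$ avoids all the events $E_Q$.

\paragraph{All orthants}
Let $H$ be the union of the sets chosen in the $2^d$ orthants, and let $k>6(2^dt+1)$. If $R$ is an admissible range containing $v$, then $R\setminus\{v\}$ is a union of $2^d$ corner sets, one in each orthant. One of them has at least $t$ points, so $R$ meets $H$. Also
\[
|R\cap(H\cup\{v\})|\le|R|/3+2^dt+1<|R|/2 .
\]
By Lemma~\ref{lem:hide}, the vehicle $v$ can be hidden.
\end{proof}

\section{Conclusions}\label{sec:conc}

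The protection that query-set-size control can give against minimum, maximum and median queries depends on the dimension of the data. On the line and in the plane, a value of $k$ proportional to the number of protected vehicles always leaves room for a hiding assignment, however large the dataset is. In three dimensions no constant value does. There are placements of $4^k$ vehicles on which the answers always determine the whole dataset, and almost all sufficiently large placements share this property. Withholding the median moves this failure from dimension three to dimension four.

Our positive results, like those of \cite{NS}, assert that a hiding assignment exists. They do not guarantee privacy for a given set of measured speeds. The attacks hold for all distinct speeds, although the bounds for random placements are asymptotic and apply only to very large $n$.

Two questions remain open. The smallest three-dimensional placement that always reveals every speed has $2^{\Theta(k)}$ vehicles, and we do not know the constant in the exponent. In the plane, we have determined up to a constant factor how many prescribed vehicles can be hidden for a given $k$. We do not know how many can always be hidden at once when they may be chosen freely.

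\end{document}
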